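# All or nothing: the value of trimming in target bridge sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Target Bridge Sampler (TBS) of Blanchet and Li estimates the probability that a discrete time Gaussian process with negative drift ever exceeds a high level $b$. It forces an exceedance at a random time and then trims the path at its first passage. We ask what the trimming is worth. We assume stationary increments with spectral density asymptotic to a multiple of $|\lambda|^{1-2H}$ at the origin, $0<H<1$, and a drift proportional to $k^\beta$, $\beta>H$. For $\beta\ge 2H$ the sampler is strongly efficient with or without trimming. For $\beta<2H$ put $\kappa=2-\beta/H$. Without trimming, the relative variance is $b^{\kappa(1-H)/\beta+o(1)}$. The effect of trimming is decided by the mean squared error $v_m$ in predicting an increment from the previous $m$. If $\log(1/v_m)$ stays below $m^\kappa$ by a suitable power of $\log m$, then TBS has bounded relative moments of all orders. If it stays above $m^\kappa$ by a suitable power of $\log m$, then trimming lowers the relative variance by only $o(1)$. In particular, TBS is strongly efficient in the large buffer regime for fractional Gaussian noise with linear drift, at every Hurst index.

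## 1 Introduction

The Target Bridge Sampler of Blanchet and Li (2011) chooses a time, conditions a Gaussian process to lie above a boundary at that time, and fills in the earlier path. It then discards everything after the first passage. This last step, called trimming, gives zero variance for Brownian motion. Yet it plays no part in their general variance bound, which holds equally without it. In this paper we determine what trimming contributes when the input is not Markovian.

**Problem setup.** Let $(\xi_k)$ be a centered stationary Gaussian sequence with spectral measure $F$ on $(-\pi,\pi]$. Put $X_k=\xi_1+\dots+\xi_k$ and $\sigma_k^2=\mathrm{Var}(X_k)$. We assume the following throughout.

**(A)** Near the origin $F$ has a density $f$ with $f(\lambda)\sim c_0|\lambda|^{1-2H}$ as $\lambda\to0$, where $c_0>0$ and $0<H<1$. The boundary is $b_k=b+\mu k^\beta$, where $\mu>0$ and $\beta>H$.

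Nothing is assumed about $F$ away from the origin. The probability of interest is
$$\alpha=\alpha(b)=\mathbb P(X_k>b_k\text{ for some }k\ge1),\qquad b\nearrow\infty .$$
Set
$$n=b^{1/\beta},\qquad \kappa=2-\beta/H<1,\qquad \Delta=\lceil n^\kappa\rceil .$$
Passage occurs at a time of order $n$, and we shall see that the mean number of exceedances, given that there is one, is of order $\Delta$. We measure the predictability of the input by
$$v_m=\mathrm{Var}(\xi_{m+1}\mid\xi_1,\dots,\xi_m),\qquad D(m)=\log(v_0/v_m).$$
The function $D$ is nondecreasing. It is bounded exactly when the input is nondeterministic.

**Asymptotics.** For sharp asymptotics of such probabilities in continuous time see Hüsler and Piterbarg (1999) and Dieker (2005). We do not use them, but we borrow from Pickands (1969) the device of conditioning at the start of a short block. The decay of $v_m$ for deterministic sequences was first studied by Rosenblatt (1957); see Babayan, Ginovyan and Taqqu (2020) and Babayan and Ginovyan (2022). We know of no earlier connection between that subject and rare event simulation.

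**Simulation.** Without trimming, TBS is the union sampler of Karp and Luby (1983), which divides by the number of exceedances; see also Owen, Maximov and Chertkov (2019). The underlying identity is the harmonic mean formula of Aldous (1989) and Bisewski, Hashorva and Shevchenko (2021).

Adler, Blanchet and Liu (2012) observed that, for continuous fields, small excursions can give this estimator infinite variance. Their remedy is to aim slightly below the level. Li and Liu (2015) proved that the remedied estimator is strongly efficient for Hölder fields on a compact set, under local expansions of the correlation and the variance. They also gave a biased discretization whose cost is bounded in the level. Our subject is a different mechanism, which leaves the level unchanged, and we make no claim to improve on their running time.

For TBS, Blanchet and Li proved strong efficiency under many sources scaling and explained why this does not transfer to large buffers. For large buffers they proved that the relative variance is $o(b^{2/\beta+\delta})$ for every $\delta>0$, with no assumption on the correlations. We know of no later improvement for this estimator.

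**Contributions.** Under (A) we prove the following.

i) TBS has bounded relative moments of all orders if $\beta\ge2H$, or if $D(m)=o(m^\kappa(\log m)^{-1/(1-H)})$ (Theorem 1). This covers every nondeterministic input.

ii) In the same cases, a path within $\varepsilon$ in total variation of the conditional law given passage can be drawn with $O(\varepsilon^{-\delta})$ expected proposals, uniformly in large $b$ (Corollary 1).

iii) For $\beta<2H$, the untrimmed estimator has relative variance $\Delta^{1-H+o(1)}$, whatever the input (Theorem 2).

iv) For $\beta<2H$, if $D(m)/(m^\kappa(\log m)^{1+1/(2H)})\to\infty$, then trimming lowers the relative variance by only $o(1)$ (Theorem 3).

We leave open the inputs that satisfy neither condition on $D$.

**Outline, notation and organization.** We write $\varphi$ and $\Psi$ for the standard Gaussian density and tail, and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $F,\mu,\beta$ and on a moment order $q$, but not on $b$. Estimates involving $b$ hold for all large $b$. We fix $\lambda_0\in(0,\pi)$ such that $f(\lambda)\asymp|\lambda|^{1-2H}$ on $[-\lambda_0,\lambda_0]$.

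Section 2 states the results. Sections 3 and 4 treat clusters of exceedances and prediction. The theorems are proved in Sections 5 and 6, and Section 7 gives examples.

## 2 Target Bridge Sampling With and Without Trimming

**The two estimators.** Put $Y_k=X_k-b_k$ and
$$p_k=\mathbb P(Y_k>0),\quad S=\sum_{k\ge1}p_k,\quad N=\sum_{k\ge1}I(Y_k>0),\quad T=\inf\{k\ge 1:Y_k>0\}.$$
Choose $\tau=k$ with probability $p_k/S$ and draw the process conditionally on $Y_\tau>0$. The resulting law $\mathbb Q$ has density $N/S$. Its restriction to $\mathcal F_T$ has density $Z/S$, where on $\{T<\infty\}$
$$Z=\mathbb E(N\mid\mathcal F_T)=1+\sum_{t\ge1}\mathbb P(Y_{T+t}>0\mid\mathcal F_T).$$
The untrimmed estimator and the TBS estimator are, respectively,
$$L^\circ=S/N,\qquad L=S/Z .$$
Both are unbiased under $\mathbb Q$, and for $q\ge0$
$$\mathbb E^{\mathbb Q}(L^\circ)^{q+1}=S^q\,\mathbb E(N^{-q};T<\infty),\qquad \mathbb E^{\mathbb Q}L^{q+1}=S^q\,\mathbb E(Z^{-q};T<\infty).\tag{1}$$
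By Jensen's inequality, trimming never increases the variance.

**The mechanism.** Informally, a fraction of about $\Delta^{-H}$ of the crossing paths only graze the boundary. These paths have $N$ of order one instead of $\Delta$, and they dominate the variance of $L^\circ$. Trimming helps if nobody can tell, at time $T$, that the path is about to retreat. It turns out that the observed past allows prediction about $D(n)$ steps ahead. The relevant comparison is therefore between $D(n)$ and $\Delta$.

**Main results.**

**Theorem 1.** *Assume (A). Suppose that $\beta\ge2H$, or that $\beta<2H$ and*
$$D(m)=o\big(m^\kappa(\log m)^{-1/(1-H)}\big).\tag{2}$$
*Then $\limsup_{b\to\infty}\mathbb E^{\mathbb Q}(L/\alpha)^{q+1}<\infty$ for every $q\ge0$.*

**Corollary 1.** *Under the assumptions of Theorem 1, let $\delta>0$. There is $C_\delta\ge1$ such that the following holds for all large $b$ and all $\varepsilon\in(0,1)$. Put $K=C_\delta\varepsilon^{-\delta}$, and accept each TBS path with probability $\min\{1,\Delta/(KZ)\}$. The first accepted path is within $\varepsilon$ in total variation of the law of $(X_1,\dots,X_T)$ given $T<\infty$. The expected number of proposals is $O(K)$.*

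**Theorem 2.** *Assume (A) and $\beta<2H$. Then*
$$\Delta^{1-H}e^{-C\sqrt{\log b}}\le\frac{\mathrm{Var}^{\mathbb Q}(L^\circ)}{\alpha^2}\le C\Delta^{1-H}\log b .$$

**Theorem 3.** *Assume (A), $\beta<2H$ and*
$$\frac{D(m)}{m^\kappa(\log m)^{1+1/(2H)}}\to\infty.\tag{3}$$
*Then $\big(\mathrm{Var}^{\mathbb Q}(L^\circ)-\mathrm{Var}^{\mathbb Q}(L)\big)/\alpha^2\to0$. In particular, the relative variance of TBS is $\Delta^{1-H+o(1)}$.*

## 3 Large Buffer Scaling and Clusters of Exceedances

We state four lemmas and prove them at the end of the section. By (A) and dominated convergence,
$$\sigma_k^2=\int\frac{\sin^2(k\lambda/2)}{\sin^2(\lambda/2)}F(d\lambda)\sim c_1k^{2H},$$
and $\sigma_k\asymp k^H$ for all $k\ge1$. Put $\sigma_0=0$ and $\sigma_{-k}=\sigma_k$. Fix $\gamma$ with $H<\gamma<\min\{2H,1\}$. The first lemma is the dyadic argument behind Marchaud's inequality.

**Lemma 1.** *i) Suppose that $h:\{0,\dots,m\}\to\mathbb R$ satisfies $h(0)=0$, and $|h(2t)-2h(t)|\le at^{2H}$ whenever $2t\le m$. Then*
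$$|h(t)|\le2(t/m)\max|h|+Cam^{2H}(t/m)^\gamma .$$
*ii) For all integers $k,t,t'$,*
$$|\sigma^2_{k+t+t'}-\sigma^2_{k+t}-\sigma^2_{k+t'}+\sigma^2_k|\le2\sigma_t\sigma_{t'}.\tag{4}$$
*Moreover, for $k\ge1$ and $|t|\le k$,*
$$|\sigma_{k+t}^2-\sigma_k^2|\lesssim k^{2H}(|t|/k)^\gamma.\tag{5}$$

Let
$$g_k=b_k/\sigma_k,\qquad u=n^{\beta-H},\qquad\theta=n^{\beta-2H},$$
so that $p_k=\Psi(g_k)$ and $\theta\Delta^H\ge1$. Let $x_*$ be the unique minimizer of $(1+\mu x^\beta)/x^H$ on $(0,\infty)$. Put $k_*=x_*n$ and $W=\{k:|k-k_*|\le\eta k_*\}$.

**Lemma 2.** *For a sufficiently small fixed $\eta\in(0,1/3]$,*
$$\sum_{k\notin W}p_k\le e^{-cu^2}\max_kp_k,\tag{6}$$
$$\mathbb P(Y_j>0,Y_k>0)\le(p_j+p_k)e^{-c\theta^2|j-k|^{2H}}\qquad(j,k\in W),\tag{7}$$
*and $\alpha\gtrsim S/\Delta$.*

For the remaining two lemmas assume $\beta<2H$, so that $\Delta\to\infty$, $\Delta/n\to0$ and $\theta\Delta^H\to1$. For $k\in W$ put $\theta_k=b_k/\sigma_k^2\asymp\theta$ and
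$$\ell_k(t)=\tfrac12\theta_k^2(\sigma_{k+t}^2-\sigma_k^2)-\theta_k(b_{k+t}-b_k),\qquad s_k=\max_{|t|\le2\Delta}|\ell_k(t)|.$$
Regress the increments after $k$ on $X_k$, writing $X_{k+t}-X_k=a_{k,t}X_k+R_{k,t}$ for $t\ge0$. Here
$$a_{k,t}=\frac{\sigma_{k+t}^2-\sigma_k^2-\sigma_t^2}{2\sigma_k^2},$$
so (5) gives $|a_{k,t}|\lesssim(t/n)^\gamma$ for $t\le2\Delta$. The process $R_{k,\cdot}$ is independent of $X_k$. Any linear combination of its values has variance at most that of the same combination of the $X_{k+t}-X_k$. We have
$$Y_{k+t}-Y_k=R_{k,t}+a_{k,t}Y_k+d_k(t),\qquad d_k(t)=\ell_k(t)/\theta_k-\theta_k\sigma_t^2/2.\tag{8}$$
The number $s_k$ measures the local slope of the boundary in standardized units. It need not be bounded, but large slopes carry little mass.

**Lemma 3.** *For $k\in W$,*
$$|d_k(t)|\lesssim t^H\big(1+s_k(t/\Delta)^{1-H}\big)\qquad(0\le t\le2\Delta),\tag{9}$$
$$p_ke^{s_k/2}\lesssim\Delta^{-1}\sum_{|t|\le3\Delta}p_{k+t}.\tag{10}$$

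Fix $q\ge0$. Call $k$ *regular* if $k\in W$ and $s_k\le(2q+6)\log n$. By (6) and (10),
$$\sum_{k\text{ not regular}}p_k\lesssim Sn^{-q-3}.\tag{11}$$
For regular $k$ let
$$m_k=\lfloor\Delta(1+s_k)^{-1/(1-H)}\rfloor\gtrsim\Delta(\log n)^{-1/(1-H)},\qquad I_k=[k,k+m_k).$$
By (9), $|d_k(t)|\lesssim t^H$ for $t\le2m_k$.

Choose the least regular $k$, then the least regular index beyond $I_k$, and so on. Call the set of chosen indices $\mathcal K$. The blocks $I_k$, $k\in\mathcal K$, are disjoint and cover all regular indices.

**Lemma 4.** *Let $k$ be regular and $R^*=m_k^{-H}\max_{t\le2m_k}|R_{k,t}|$. Then $\mathbb ER^*\lesssim1$, and every nonnegative function $\Xi$ of $R_{k,\cdot}$ satisfies*
$$\mathbb E\big(\Xi\,e^{Y_k^2/(2\sigma_k^2)};\,T\in I_k\big)\lesssim p_k(\mathbb E\,\Xi^2)^{1/2}.\tag{12}$$
*Moreover,*
$$\sum_{k\in\mathcal K}p_km_k^{-q}\lesssim S\Delta^{-q-1},\tag{13}$$
*and $\alpha\asymp S/\Delta$.*

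*Proof of Lemma 1.* For $t\ge1$ choose $i$ with $m/2<2^it\le m$. Then
$$h(t)=2^{-i}h(2^it)-\sum_{l<i}2^{-l-1}\big(h(2^{l+1}t)-2h(2^lt)\big).$$
The sum is at most $at^{2H}\sum_{l<i}2^{l(2H-\gamma)}\lesssim at^{2H}(m/t)^{2H-\gamma}$ in absolute value. This proves i).

The expression inside the absolute value in (4) is twice the covariance of two increments of $X$ of lengths $|t|$ and $|t'|$, so (4) follows from Cauchy–Schwarz. For (5), apply i) to $h(t)=\sigma_{k\pm t}^2-\sigma_k^2$ with $m=k$. □

*Proof of Lemma 2.* Locally uniformly in $x>0$,
$$g_{\lfloor xn\rfloor}/u\to(1+\mu x^\beta)/(\sqrt{c_1}\,x^H).$$
Also $g_k\gtrsim u\max\{(n/k)^H,(k/n)^{\beta-H}\}$ for all $k$. Hence $\min_kg_k$ is asymptotic to a positive multiple of $u$, and $g_k\ge(1+c)\min_jg_j$ outside $W$. Since $u$ is a positive power of $n$, summing the Gaussian tails gives (6).

Let $j,k\in W$ and $t=|j-k|\ge1$. By (5), $|\sigma_j-\sigma_k|\lesssim n^H(t/n)^\gamma\lesssim\eta^{\gamma-H}\sigma_t$. Choose $\eta$ so that this is at most $\sigma_t/2$. The correlation $\rho$ of $X_j$ and $X_k$ then satisfies
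$$2(1-\rho)=\frac{\sigma_t^2-(\sigma_j-\sigma_k)^2}{\sigma_j\sigma_k}\gtrsim(t/n)^{2H}.$$
Suppose that $g_k\le g_j$. Since $\Psi(x)e^{x^2/2}$ is decreasing,
$$\mathbb P(Y_j>0,Y_k>0)\le\mathbb P\Big(\frac{X_j}{\sigma_j}+\frac{X_k}{\sigma_k}>2g_k\Big)\le p_ke^{-g_k^2(1-\rho)/4}.$$
As $g_k\asymp u=\theta n^H$, this gives (7).

Finally, let $N_W$ count the exceedances in $W$. By (6) and (7), $\mathbb EN_W\asymp S$ and $\mathbb EN_W^2\lesssim S\Delta$. Thus $\alpha\ge(\mathbb EN_W)^2/\mathbb EN_W^2\gtrsim S/\Delta$. □

*Proof of Lemma 3.* By (4) and Taylor's formula for $k^\beta$, for $|t|,|t'|\le3\Delta$ we have
$$|\ell_k(t+t')-\ell_k(t)-\ell_k(t')|\lesssim\theta^2|tt'|^H+\theta n^{\beta-2}|tt'|\lesssim\theta^2|tt'|^H\lesssim1.\tag{14}$$
Lemma 1 i) gives $|\ell_k(t)|\lesssim s_kt/\Delta+(t/\Delta)^\gamma$ for $0\le t\le2\Delta$, and (9) follows.

Completing the square,
$$\frac{g_{k+t}^2-g_k^2}2=-\ell_k(t)+\frac{\big[b_{k+t}-b_k-\theta_k(\sigma_{k+t}^2-\sigma_k^2)\big]^2}{2\sigma_{k+t}^2}.$$
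For $|t|\le3\Delta$, the bracket is $O(n^\beta(|t|/n)^\gamma)$ by (5). The last term is therefore $O(\theta^2|t|^{2H})=O(1)$. Since $g_{k+t}\asymp g_k$, we obtain $p_{k+t}\gtrsim p_ke^{\ell_k(t)}$.

By (14) with $t'=-t$, some $t_0$ with $|t_0|\le2\Delta$ has $\ell_k(t_0)\ge s_k-C$. By (14) again, $\ell_k(t)+\ell_k(t_0-t)\ge s_k-C$ for $1\le t\le\Delta$. Hence $p_{k+t}+p_{k+t_0-t}\gtrsim p_ke^{s_k/2}$. Summing over $t$ proves (10). □

*Proof of Lemma 4.* We have $\mathrm{Var}(R_{k,t}-R_{k,t'})\lesssim|t-t'|^{2H}$, so Dudley's entropy bound gives $\mathbb ER^*\lesssim1$. We shall also use the Borell–TIS inequality. It states that a supremum of centered Gaussian variables with variances at most $v$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$. Both results are in Adler and Taylor (2007). In particular, $\mathbb Ee^{aR^*}$ is bounded uniformly in $b$ and $k$ for each fixed $a$.

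If $T\in I_k$, then $Y_{k+t}>0$ for some $0\le t<m_k$. Since $1+a_{k,t}\ge1/2$, (8) forces $Y_k\ge-Cm_k^H(1+R^*)$. The variable $Y_k$ is independent of $R_{k,\cdot}$, and its density is
$$\sigma_k^{-1}\varphi(g_k+y/\sigma_k)\le2\theta_kp_ke^{-\theta_ky-y^2/(2\sigma_k^2)}.\tag{15}$$
Integrate in $y$ and use $\theta_km_k^H\lesssim1$. This bounds the left side of (12) by $2p_k\mathbb E(\Xi e^{C(1+R^*)})$, and Cauchy–Schwarz gives (12).

Next, $m_k^{-q-1}\lesssim\Delta^{-q-1}e^{s_k/2}$. By (10),
$$\sum_{k\in\mathcal K}p_km_k^{-q}\lesssim\Delta^{-q-2}\sum_jp_j\sum_{k\in\mathcal K,\ |k-j|\le3\Delta}m_k .$$
The inner sum is at most $7\Delta$ because the blocks are disjoint. This proves (13).

Taking $q=0$ and $\Xi=1$ in (11)–(13) gives $\alpha\lesssim S/\Delta$. Lemma 2 gives the reverse bound. □

## 4 Prediction From a Finite Past

The next result says that $D$ is, up to a logarithm, the number of steps over which $X$ can be predicted. Part i) is a one-sided form of local nondeterminism (Berman (1973)) that also applies to deterministic inputs.

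**Proposition 1.** *There are $K,c_2>0$, depending only on $F$, such that for all $j,t\ge1$:*

*i) $\mathrm{Var}(X_{j+t}\mid\mathcal F_j)\ge c_2t^{2H}$ whenever $t\ge K(1+D(j+t))$;*

*ii) $\mathrm{Var}(X_{j+t}\mid\mathcal F_j)\le v_j(j+t)^{2t}$.*

For a polynomial $P$ write $\|P\|^2=\int|P(e^{i\lambda})|^2F(d\lambda)$. We use the Bernstein–Szegő, or autoregressive, approximation (Simon (2005), Section 1.7). There is a polynomial $B_m$ of degree at most $m$, with no zeros in the closed unit disc, such that $B_m(0)=1$ and $\|B_m\|^2=v_m$. Moreover, with $f_m(\lambda)=v_m|B_m(e^{i\lambda})|^{-2}$,
$$\|P\|^2=\int|P(e^{i\lambda})|^2f_m(\lambda)\frac{d\lambda}{2\pi}\qquad\text{whenever }\deg P\le m.$$
In particular $\int f_m\,d\lambda/2\pi=v_0$ and $\int\log f_m\,d\lambda/2\pi=\log v_m$.

**Lemma 5.** *If $\deg P\le m$, $0\le r<1$ and $(1-r)(1+D(m))\le1$, then*
$$|P(r)|\le C_3(1-r)^{H-1}\|P\|,$$
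*where $C_3$ depends only on $F$.*

*Proof.* Assume $\|P\|=1$. Then
$$\int\log^+|P|^2\frac{d\lambda}{2\pi}\le\int\Big(|P|^2f_m+\log^+\frac1{f_m}\Big)\frac{d\lambda}{2\pi}\le1+v_0-\log v_m\le C+D(m).$$
Let $\omega$ be the Poisson measure on the circle seen from $r$. By subharmonicity, $\log|P(r)|^2\le\int\log|P|^2d\omega$. Off $J_0=[-\lambda_0,\lambda_0]$ the density of $\omega$ is $O(1-r)$, so that part of the integral is at most $C$.

On $J_0$ write
$$\log|P|^2=\log(|P|^2|\lambda|^{1-2H})+(2H-1)\log|\lambda|.$$
The density of $\omega$ is everywhere $O(1/(1-r))$, and $|\lambda|^{1-2H}\lesssim f$ on $J_0$. By Jensen's inequality, the first term contributes at most
$$\log\Big(1+\int_{J_0}|P|^2|\lambda|^{1-2H}d\omega\Big)\le C-\log(1-r).$$
For the second term, $\int\log|1-e^{i\lambda}|\,d\omega=\log(1-r)$, and $I(\lambda\in J_0)\log|\lambda|-\log|1-e^{i\lambda}|$ is bounded. So it contributes $(2H-1)\log(1-r)+O(1)$. Adding the three contributions proves the claim. □

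*Proof of Proposition 1.* Identify $\xi_{j+t-i}$ with $z^i$. Then $\mathrm{Var}(X_{j+t}\mid\mathcal F_j)$ is the minimum of $\|P\|^2$ over
$$P(z)=1+z+\dots+z^{t-1}-z^tQ(z),\qquad\deg Q<j.\tag{16}$$

For i), take the minimizer. Since $z^tQ$ is an orthogonal projection of $1+\dots+z^{t-1}$, we have $\|Q\|\le\sigma_t$. Let $K\ge1$ and $r=1-K/t$, so that $r^t\le e^{-K}$. Lemma 5, applied to both $P$ and $Q$, gives
$$\frac t{2K}\le\frac{1-r^t}{1-r}\le|P(r)|+e^{-K}|Q(r)|\le C_3(t/K)^{1-H}\big(\|P\|+e^{-K}\sigma_t\big).$$
Thus $\|P\|\ge t^H\big(K^{-H}/(2C_3)-Ce^{-K}\big)$. It remains to fix $K$ large.

For ii), let $U$ be the Taylor polynomial of degree $t-1$ of $1/((1-z)B_j(z))$. Then $B_jU$ has the form (16). The zeros of $B_j$ lie outside the unit disc, so the coefficients of $U$ are dominated in modulus by those of $(1-z)^{-j-1}$. Hence $|U|\le\binom{j+t}{t-1}\le(j+t)^t$ on the circle, and $\|B_jU\|^2\le v_j(j+t)^{2t}$. □

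## 5 Strong Efficiency of the Trimmed Estimator

The difficulty is that $T$ is a random time, at which the forecast of the path might be unusually low. We show that a small value of $Z$ requires large increments on many time scales at once. This is unlikely even at the worst time in a block.

*Proof of Theorem 1.* If $\beta\ge2H$, then $\Delta=1$, and Lemma 2 shows that both $L$ and $L^\circ$ are at most $S\lesssim\alpha$. So let $\beta<2H$ and assume (2). We claim that, for regular $k$,
$$\mathbb E(Z^{-q};T\in I_k)\lesssim p_km_k^{-q}.\tag{17}$$
Since $Z\ge1$, the bounds (11), (13) and (17) give
$$\mathbb E(Z^{-q};T<\infty)\lesssim S\Delta^{-q-1}.\tag{18}$$
The theorem then follows from (1) and $\alpha\gtrsim S/\Delta$.

To prove (17), write $m=m_k$ and fix a large $\Lambda$, to be chosen in Step 2. Let $J$ be the set of integers in $[m/\Lambda,m]$, and let $(w_t)_{t\in J}$ be the probability weights proportional to $1/t$. For large $b$ we have $w_t\le2/(t\log\Lambda)$. Write $|x|_w^2=\sum_{t\in J}w_tx_t^2$, and for $j\in I_k$ put
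$$G_j=\big|\big(t^{-H}(Y_{j+t}-Y_j)\big)_{t\in J}\big|_w .$$

*Step 1: a lower bound for $Z$.* For $j\in I_k$ and $t\in J$ we have $j+t\le2k_*$. So (2) gives $1+D(j+t)=o(m)$ uniformly, and Proposition 1 i) applies for large $b$.

Put $x_t=t^{-H}\mathbb E(Y_{j+t}-Y_j\mid\mathcal F_j)$. On $\{T=j\}$ we have $Y_j>0$, and therefore
$$\mathbb P(Y_{j+t}>0\mid\mathcal F_j)\ge\mathbb P(Y_{j+t}-Y_j>0\mid\mathcal F_j)\ge\Psi(|x_t|/\sqrt{c_2})\ge ce^{-x_t^2/c_2}.$$
Since $w_t\le C_\Lambda/m$, Jensen's inequality gives
$$Z\ge c_\Lambda m\sum_{t\in J}w_te^{-x_t^2/c_2}\ge c_\Lambda m\,e^{-|x|_w^2/c_2}.$$
Also $|x|_w^2\le\mathbb E(G_j^2\mid\mathcal F_j)$. Thus, on $\{T=j\}$,
$$Z^{-q}\le C_\Lambda m^{-q}\,\mathbb E\big(e^{qG_j^2/c_2}\mid\mathcal F_j\big).$$
As $\{T=j\}\in\mathcal F_j$, we conclude that
$$\mathbb E(Z^{-q};T\in I_k)\le C_\Lambda m^{-q}\,\mathbb E\Big(\max_{j\in I_k}e^{qG_j^2/c_2};\,T\in I_k\Big).\tag{19}$$

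*Step 2: averaging over scales.* Let
$$\Gamma=\max_{0\le i<m}\big|\big(t^{-H}(R_{k,i+t}-R_{k,i})\big)_{t\in J}\big|_w .$$
Then $\Gamma\le2\Lambda^HR^*$, so $\mathbb E\Gamma\le C_\Lambda$. Furthermore, $\Gamma$ is the supremum, over $i$ and over vectors $e$ with $|e|_w\le1$, of the centered Gaussian variables
$$\sum_{t\in J}w_te_tt^{-H}(R_{k,i+t}-R_{k,i}).$$
By (5), for $t\le t'$,
$$\frac{|\mathrm{Cov}(X_t,X_{t'})|}{(tt')^H}=\frac{|\sigma_t^2+\sigma_{t'}^2-\sigma_{t'-t}^2|}{2(tt')^H}\lesssim(t/t')^{\gamma-H}.$$
Using stationarity and $|e_te_{t'}|\le(e_t^2+e_{t'}^2)/2$, each of these Gaussian variables has variance at most
$$C\max_{t\in J}\sum_{t'\in J}w_{t'}\Big(\frac{\min(t,t')}{\max(t,t')}\Big)^{\gamma-H}\le\frac C{\log\Lambda}.$$
Here $C$ does not depend on $\Lambda$, and neither does $c_2$. By the Borell–TIS inequality we can therefore fix $\Lambda=\Lambda(q)$ so that $\mathbb Ee^{6q\Gamma^2/c_2}\lesssim1$.

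*Step 3: conclusion.* Recall that $|d_k(t)|\lesssim m^H$ and $|a_{k,t}|\lesssim(m/n)^\gamma$ for $t\le2m$. By (8),
$$\max_{j\in I_k}G_j\le\Gamma+C\Lambda^H\big(1+(m/n)^{\gamma-H}|Y_k|/\sigma_k\big).$$
Since $m/n\to0$ uniformly, for large $b$ we have
$$\max_{j\in I_k}e^{qG_j^2/c_2}\lesssim e^{3q\Gamma^2/c_2}\,e^{Y_k^2/(2\sigma_k^2)}.$$
Insert this in (19) and apply (12) with $\Xi=e^{3q\Gamma^2/c_2}$. This proves (17). □

*Proof of Corollary 1.* Let $\mathbb P_*=\mathbb P(\cdot\mid T<\infty)$. Take $q=1/\delta$ in (18), which is immediate when $\Delta=1$. Markov's inequality gives
$$\mathbb P_*(Z<\Delta/K)\le CK^{-q}\le\varepsilon/2$$
for a suitable $C_\delta$.

The accepted path has density proportional to $\min\{KZ/\Delta,1\}$ with respect to $\mathbb P_*$. Its distance from $\mathbb P_*$ in total variation is therefore at most $\mathbb P_*(Z<\Delta/K)$. The acceptance probability is
$$\frac{\Delta\alpha}{KS}\,\mathbb E_*\min\{KZ/\Delta,1\}\gtrsim1/K.\qquad\square$$

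## 6 The Untrimmed Estimator and Predictable Input

In this section $\beta<2H$, and regularity is defined with $q=0$. We use repeatedly that $S\asymp\alpha\Delta$ and $Sn^{-3}\lesssim\alpha/\Delta\lesssim\theta\alpha$. Let $M=\sup_kY_k$. When $M>0$ the supremum is almost surely attained, because $N<\infty$.

**Lemma 6.** *We have $\mathbb P(0<M\le x)\lesssim\theta x\alpha$ for all $x>0$, and $\mathbb P(0<M\le1)\asymp\theta\alpha$.*

*Proof.* By the inequality of Ehrhard (1983), the inverse Gaussian distribution function composed with the distribution function of a convex functional of a Gaussian vector is concave. Passing to the limit from finite maxima, $z(b)=\Psi^{-1}(\alpha(b))$ is concave.

By (6), $\max p_k\le\alpha\le S\lesssim n\max p_k$. Hence $z(b)\sim\min_kg_k\sim cb^{1-H/\beta}$. Concavity then gives $z'(b)\asymp b^{-H/\beta}$ for the one-sided derivatives. Consequently
$$-(\log\alpha)'=z'\varphi(z)/\Psi(z)\asymp\theta\qquad\text{throughout }[b,2b].$$
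Since $\mathbb P(0<M\le x)=\alpha(b)-\alpha(b+x)$ and $1\le1/\theta\le b$, both claims follow. □

*Proof of Theorem 2.* By (1), it suffices to show that
$$\theta\alpha e^{-C\sqrt{\log n}}\lesssim\mathbb E(N^{-1};T<\infty)\lesssim\theta\alpha\log n.\tag{20}$$
Indeed, multiplication by $S/\alpha^2\asymp\Delta/\alpha$ turns $\theta\alpha$ into $\Delta^{1-H}$.

*Upper bound.* Let $E$ be the event that, for some $k$ with $Y_k>0$, one of the following holds:

- $k$ is not regular;
- $Y_k>\sigma_k$;
- $|R_{k,t}|>t^H\log n$ for some $1\le t\le\Delta$.

We have $\mathbb P(Y_k>\sigma_k)\le p_ke^{-g_k}$, and $R_{k,\cdot}$ is independent of $Y_k$. Together with (11), this gives $\mathbb P(E)\lesssim Sn^{-3}$.

On $\{M>0\}\setminus E$, let $k$ attain the maximum. By (8) and (9), $|Y_{k+t}-M|\lesssim t^H\log n$ for $1\le t\le\Delta$. If $N\le t\le\Delta$, one of $Y_{k+1},\dots,Y_{k+t}$ is nonpositive, so $M\lesssim t^H\log n$. Lemma 6 now yields
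$$\mathbb E(N^{-1};T<\infty)=\sum_{t\ge1}\frac{\mathbb P(1\le N\le t)}{t(t+1)}\lesssim\theta\alpha\log n\sum_{t\le\Delta}t^{H-2}+Sn^{-3}+\frac\alpha\Delta\lesssim\theta\alpha\log n .$$

*Lower bound.* We use a Cameron–Martin shift to show that few times lie near the maximum. Let $\psi$ be the multiple of $I(\lambda_0/2\le|\lambda|\le\lambda_0)$ with integral $4$, and let $h(t)=\int e^{it\lambda}\psi(\lambda)d\lambda$. Then $h(0)=4$ and $|h|\le4$, and there is a constant $t_0$ such that $|h(t)|\le1$ for $|t|>t_0$.

Under the spectral isometry $\xi_j\leftrightarrow e^{ij\lambda}$, let $\zeta_k$ be the real Gaussian variable corresponding to $e^{ik\lambda}(1-e^{i\lambda})\psi/f$. Its variance $V$ is finite and does not depend on $k$, and
$$\mathrm{Cov}(\zeta_k,X_j)=h_k(j):=h(j-k)-h(-k).$$
For $k\in W$ we have $|h(-k)|\le1$. Define
$$E_k=\{Y_k>0,\ M\le1\},\qquad E_k'=\{0<M\le6,\text{ every maximizer is within }t_0\text{ of }k\}.$$
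Adding $h_k$ to a path in $E_k$ produces a path in $E_k'$. The Cameron–Martin formula therefore gives
$$\mathbb P(E_k')\ge\mathbb E(e^{-\zeta_k-V/2};E_k).$$
Given $X_k\in(b_k,b_k+1]$, the variable $\zeta_k$ is Gaussian with mean $h_k(k)X_k/\sigma_k^2=O(1)$ and variance at most $V$. Hence $\mathbb P(E_k,\ \zeta_k>C\sqrt{\log n})\le p_kn^{-3}$, and so
$$\mathbb P(E_k)\le e^{C\sqrt{\log n}}\,\mathbb P(E_k')+p_kn^{-3}.$$
A path belongs to at most $2t_0+1$ of the events $E_k'$. Summing over $k$, and using (6) and Lemma 6, we get
$$\mathbb E(N;0<M\le1)\lesssim\theta\alpha e^{C\sqrt{\log n}}.$$
By Cauchy–Schwarz,
$$\mathbb E(N^{-1};T<\infty)\ge\frac{\mathbb P(0<M\le1)^2}{\mathbb E(N;0<M\le1)}.$$
Lemma 6 now gives the lower bound in (20). □

*Proof of Theorem 3.* Since $N,Z\ge1$ on $\{T<\infty\}$, (1) gives
$$0\le\mathrm{Var}^{\mathbb Q}(L^\circ)-\mathrm{Var}^{\mathbb Q}(L)\le S\,\mathbb E(|N-Z|;T<\infty)\le S\sum_{k<j}\delta_{k,j},$$
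where
$$\delta_{k,j}=\mathbb E\big(|I(Y_j>0)-\mathbb P(Y_j>0\mid\mathcal F_k)|;\,T=k\big)\le2\,\mathbb P(T=k,Y_j>0).$$
We show that $\sum\delta_{k,j}\lesssim Sn^{-3}$. This suffices, because $S^2n^{-3}/\alpha^2\lesssim\Delta^2n^{-3}\to0$.

By (6), the pairs with $j\notin W$ or $k\notin W$ contribute $O(ne^{-cu^2}S)$. Let $t_1=\lceil\Delta(a\log n)^{1/(2H)}\rceil$. By (7), for a large enough constant $a$, the pairs in $W$ with $j-k>t_1$ contribute $O(Sn^{-3})$.

There remain the pairs in $W$ with $j-k\le t_1$. By (3), $D(k)\ge3t_1\log(k+t_1)$ for all $k\in W$. Proposition 1 ii) then gives
$$\mathrm{Var}(Y_j\mid\mathcal F_k)\le v_0(k+t_1)^{-t_1}\le n^{-8}.$$
Let $Y_j'$ be a conditionally independent copy of $Y_j$ given $\mathcal F_k$. Then
$$\delta_{k,j}=2\,\mathbb P(T=k,\ Y_j'\le0<Y_j)\le2\,\mathbb P(T=k,\ 0<Y_j\le n^{-3})+2\,\mathbb P(T=k)\Psi(n/\sqrt2).$$
By (15), $\mathbb P(0<Y_j\le n^{-3})\lesssim p_jn^{-3}$. These pairs therefore contribute $O(Sn^{-3})+2\alpha t_1\Psi(n/\sqrt2)=O(Sn^{-3})$. The last assertion of the theorem follows from Theorem 2. □

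## 7 Complexity and Examples

An implementation truncates the sums defining $S$ and $Z$ at a horizon $t^+$. For any $t^+\ge2k_*$, Lemma 2 bounds the relative bias by $C\Delta e^{-cu^2}$. Theorem 1 remains valid for the truncated estimator, since its proof uses only $Z\ge1$ and terms of $Z$ with index at most $2k_*$.

With $t^+=\lceil2k_*\rceil$, one replication costs $O(n^3)$ function evaluations, by Proposition 2 of Blanchet and Li. Under the assumptions of Theorem 1, a fixed relative error thus requires $O(1)$ replications and $O(n^3)$ evaluations in total. Their bounds give $o(n^{5+\delta})$ evaluations.

**Example 1: fractional Gaussian noise.** Here $\log f$ is integrable, so $D$ is bounded by the Szegő–Kolmogorov theorem. The same holds for invertible fractional ARIMA input. TBS is therefore strongly efficient for all $H\in(0,1)$ and $\beta>H$. For linear drift and $H>1/2$, removing the trimming step raises the relative variance from $O(1)$ to $b^{(2H-1)(1-H)/H+o(1)}$.

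**Example 2: a spectral gap.** Suppose that $F$ has a density which satisfies (A) and vanishes on an interval. Then $v_m$ decays exponentially (Babayan, Ginovyan and Taqqu (2020), Theorem 3.2). Since $\kappa<1$, Theorem 3 applies whenever $\beta<2H$.

**Example 3: crossing the threshold.** For $\nu>1$ let $F$ have density
$$f(\lambda)=|\lambda|^{1-2H}\exp\big(-(\pi-|\lambda|)^{-\nu}\big).$$
All these inputs are deterministic. We check by standard polynomial estimates that
$$D(m)\asymp m^{(\nu-1)/(\nu+1)}\qquad\text{for large }m.$$
Put $\epsilon=(4m)^{-1/(\nu+1)}$.

For the lower bound, let $\mathsf T_{2m}$ be the Chebyshev polynomial and set
$$P(e^{i\lambda})=e^{im\lambda}\,\mathsf T_{2m}\big(\sin(\lambda/2)/\cos(\epsilon/2)\big).$$
This is a polynomial of degree $2m$ with $|P(0)|=\frac12\cos(\epsilon/2)^{-2m}\ge\frac12e^{m\epsilon^2/4}$. We have $|P|\le1$ for $|\lambda|\le\pi-\epsilon$. Elsewhere $|P|^2f\lesssim\exp(4m\epsilon-\epsilon^{-\nu})=1$. Hence
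$$v_{2m}\le\|P\|^2/|P(0)|^2\lesssim e^{-m\epsilon^2/2}.$$

For the upper bound, take $P=B_m/\sqrt{v_m}$, so that $\|P\|=1$. On $\epsilon\le|\lambda|\le\pi-\epsilon$ we have $f\gtrsim\epsilon\exp(-\epsilon^{-\nu})$. By Markov's inequality, $|P|^2\le C\epsilon^{-2}\exp(\epsilon^{-\nu})$ outside a set of measure $5\epsilon$.

The Remez inequality of Erdélyi (1992) states that a real trigonometric polynomial of degree $m$, bounded by $1$ in modulus outside a set of measure $s\le\pi/2$, is bounded everywhere by $e^{Cms}$. It gives $\max\log|P|^2\lesssim\epsilon^{-\nu}$. Therefore
$$\log\frac1{v_m}=\int\log|P|^2\frac{d\lambda}{2\pi}\le\int_{|\lambda|\le\pi-\epsilon}\big(|P|^2f-\log f\big)\frac{d\lambda}{2\pi}+C\epsilon^{1-\nu}\lesssim\epsilon^{1-\nu}.$$
Both $m\epsilon^2$ and $\epsilon^{1-\nu}$ are of order $m^{(\nu-1)/(\nu+1)}$, as claimed.

For $\beta<2H$, TBS is thus strongly efficient when $\nu<(1+\kappa)/(1-\kappa)$, and is asymptotically no better than the untrimmed estimator when $\nu>(1+\kappa)/(1-\kappa)$. Take linear drift and $H=0.8$, as in the experiments of Blanchet and Li. The relative variance is then bounded for $\nu<7$ and equals $b^{0.15+o(1)}$ for $\nu>7$. The deciding feature is the behavior of the spectrum at its highest frequency, which has no effect on the growth exponent of $\sigma_k$.
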